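\documentclass[11pt,twoside]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{\bf Optimization over Young Diagrams in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Onn showed that a sum of two functions, evaluated on the row and column lengths of a Young
diagram with $n$ cells, can be minimized in polynomial time. We lower the running time from
$O(n^5)$ to $O(n^2\log n)$, and obtain the same bound in every fixed dimension, with one function
per axis, if at most two of the functions are nonconvex. With one nonconvex function and
polynomially bounded values, the time is truly subquadratic. The number two is best possible:
with three nonconvex functions there is no polynomial algorithm unless FPT $=$ W[1], and with
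four the problem is NP-hard.
\end{abstract}

\section{Introduction}

A {\em $d$-dimensional Young diagram} is a finite set $\Lambda\subset\Z_{>0}^d$ of {\em cells}
such that $x\in\Lambda$, $y\in\Z_{>0}^d$ and $y\leq x$ imply $y\in\Lambda$. Dimensions two and
three give ordinary and plane partitions, see \cite{Sta}. For $t\in[d]=\{1,\dots,d\}$, the lengths
of the nonempty lines of $\Lambda$ parallel to the $t$-th axis form a partition $\lambda^t$ of
$n=|\Lambda|$. When $d=2$ these are a partition $\lambda$ and its conjugate $\lambda^*$.

Given $f:[n]\to\Z$, we put $f(0)=0$, $f'(k)=f(k)-f(k-1)$, and $f(\lambda)=\sum_if(\lambda_i)$.
We call $f$ {\em convex} if $f'(1)\leq\cdots\leq f'(n)$. Our subject is the following problem.

\vskip.2cm\noindent{\bf Optimization over $d$-Dimensional Young Diagrams.}
Given $n$ and $f_1,\dots,f_d:[n]\to\Z$, minimize the {\em value}
$f_1(\lambda^1)+\cdots+f_d(\lambda^d)$ over all $d$-dimensional diagrams with $n$ cells.

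\begin{example}
For $d=3$ and $n=4$ there are $13$ diagrams: three rods, six hooks, three squares, and one tripod.
Up to order, their triples of partitions are respectively
$$(4),(1^4),(1^4)\,;\qquad (3,1),(2,1^2),(1^4)\,;\qquad (2^2),(2^2),(1^4)\,;\qquad
(2,1^2),(2,1^2),(2,1^2)\,.$$
If all three functions are $k^2$, the values are $24,20,20,18$ and the tripod is best. If $f_1$ and
$f_2$ are changed to the nonconvex function $\min\{k^2,9\}$, two of the rods become optimal, with
value $17$.
\end{example}

Onn \cite{Onn} introduced the case $d=2$ and solved it in polynomial time by shortest path
computations. He states no exponent; his graphs have $O(n^4)$ vertices and $O(n^5)$ edges in total.
Kouteck\'y and Onn \cite{KO} use the same encoding of diagrams to optimize line sums of matrices,
and Kolliopoulos and Steiner \cite{KS} treat the related knapsack problem over ideals of
two-dimensional orders. We know of no earlier work on the problem above for $d\geq3$.

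Our first theorem speeds up Onn's result, with no assumption on his two functions, and extends it
to all dimensions. Time is counted in arithmetic operations and comparisons.

\begin{theorem}\label{main}
Fix $d$. If at most two of $f_1,\dots,f_d$ are nonconvex, then an optimal diagram can be found in
time $O(n^2\log n)$. If at most one is nonconvex and all $|f_t(k)|$ are bounded by a polynomial in
$n$, then it can be found in time $O(n^{2-\delta})$, where $\delta>0$ is an absolute constant.
\end{theorem}

The second bound uses the recent algorithm of Alman and Vassilevska Williams \cite{AV} for
$(\min,+)$-convolution. Such a tool is needed, since the case $d=2$, $f_2=0$ contains the unbounded
knapsack problem, which is subquadratically equivalent to this convolution \cite{CMWW}.

Our second theorem shows that a third arbitrary function cannot be allowed. See \cite{CFK} for the
standard assumption FPT $\neq$ W[1] and for the Exponential Time Hypothesis (ETH).

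\begin{theorem}\label{hard}
Consider deciding, for $f_1,\dots,f_d:[n]\to\{0,1\}$, whether the optimal value is zero. For $d=3$
this cannot be done in polynomial time unless {\rm FPT $=$ W[1]}, nor in time
$n^{o(\sqrt{\log n})}$ unless ETH fails. For $d=4$ it is NP-hard under Turing reductions.
\end{theorem}

These lower bounds persist in higher dimensions. Give each further axis the convex function
$\max\{k-1,0\}$; then a diagram of value zero has thickness one along that axis. So, assuming
FPT $\neq$ W[1], for all fixed $q\leq d$ the problem with $q$ arbitrary and $d-q$ convex functions
is solvable in polynomial time if and only if $q\leq2$.

\section{Proof of Theorem \ref{main}}

Summing increments along each line shows that the value of a diagram is a sum over its cells,
\begin{equation}\label{cells}
\sum_{t=1}^d f_t(\lambda^t)\ =\ \sum_{x\in\Lambda}\bigl(f_1'(x_1)+\cdots+f_d'(x_d)\bigr)\ .
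\end{equation}
In the same way $g(\lambda^*)=\sum_kg'(k)\lambda_k$ for every partition $\lambda$.
For $f,g:[n]\to\Z$ define
$$(f\diamond g)(m)\ =\ \min\{f(\lambda)+g(\lambda^*)\,:\,\lambda\vdash m\}\ ,\qquad m\in[n]\ .$$
We give two ways of computing $f\diamond g$, and then reduce the problem to $d-1$ such computations.

The first way uses shortest paths, as does \cite{Onn}. However, it follows the classical boundary
path of the diagram in unit steps, rather than from corner to corner, and it exploits the fact that
this path stays under a hyperbola.

\begin{lemma}\label{plane}
All values of $f\diamond g$ can be computed in time $O(n^2\log n)$. After that, an optimal
partition of any given $m\leq n$ can be found in time $O(n)$.
\end{lemma}

\begin{proof}
Take as vertices the integer triples $(c,r,a)$ with $0\leq c,r\leq n$ and $cr\leq a\leq n$.
Whenever both ends are vertices, include the arcs
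$$(c,r,a)\to(c+1,r,a+r)\ \mbox{ of length }f(r)\ ,\qquad
(c,r,a)\to(c,r-1,a)\ \mbox{ of length }g(c)\ .$$
A path from $(0,n,0)$ to $(n,0,m)$ has $n$ arcs of each kind. Let $\lambda_i$ be the value of $r$
on its $i$-th arc of the first kind. Then $\lambda_1\geq\cdots\geq\lambda_n\geq0$ and
$\sum\lambda_i=m$. On the arc that lowers $r$ from $j$ to $j-1$ we have
$c=|\{i:\lambda_i\geq j\}|=\lambda^*_j$. As $f(0)=g(0)=0$, the path has length
$f(\lambda)+g(\lambda^*)$.

Conversely, every $\lambda\vdash m$, padded with zeros to $n$ parts, determines such a sequence of
steps. Each triple $(c,r,a)$ that it visits is a vertex, since
$a=\lambda_1+\cdots+\lambda_c\leq n$ and each of these $c$ parts is at least $r$. So the distance
from $(0,n,0)$ to $(n,0,m)$ is $(f\diamond g)(m)$.

There are $2n+1+\sum_{c=1}^n\lfloor n/c\rfloor=O(n\log n)$ pairs $(c,r)$ with $cr\leq n$. Hence the
graph has $O(n^2\log n)$ vertices, each with at most two outgoing arcs. It is acyclic, so one pass
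in topological order gives all distances from $(0,n,0)$ and a tree of shortest paths.
\end{proof}

The $(\min,+)$-convolution of sequences $a,b$ is the sequence $m\mapsto\min_{i+j=m}(a_i+b_j)$.
By \cite[Section 1.2]{AV}, there is a constant $0<\varepsilon<1$ such that, for sequences of length
$N$ with integer entries of absolute value $N^{O(1)}$, it can be computed deterministically in time
$O(N^{2-\varepsilon})$. Fix $0<\delta<\min\{\varepsilon,1/2\}$.

\begin{lemma}\label{fast}
If $g$ is convex and $f,g$ are polynomially bounded, then all values of $f\diamond g$ can be
computed in time $O(n^{2-\delta})$. After that, an optimal partition of any given $m\leq n$ can be
found in time $O(m\log n)$.
\end{lemma}

\begin{proof}
For $k\in[n]$ and integer $0\leq x\leq n/k$ put $g_k(x)=f(x)+g'(k)x$. We claim that
$$(f\diamond g)(m)\ =\
\min\Bigl\{\sum_{k=1}^n g_k(x_k)\ :\ \sum_{k=1}^n x_k=m,\ \ 0\leq x_k\leq n/k\Bigr\}\ .$$
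Indeed, any $\lambda\vdash m$ has $\lambda_k\leq n/k$ and value $\sum g_k(\lambda_k)$. Conversely,
sorting a feasible $x$ into nonincreasing order gives a partition of $m$. This preserves
$\sum f(x_k)$, and it does not increase $\sum g'(k)x_k$ because $g'$ is nondecreasing.

So it suffices to convolve $g_1,\dots,g_n$, which we do along a balanced binary tree. The sequences
on any level have total length $O(n\log n)$. A convolution with output length $N\leq\sqrt n$ is
done directly. If $N>\sqrt n$, the entries are polynomial in $N$ and we use \cite{AV}, padding the
shorter sequence with large entries. Each of the $O(\log n)$ levels costs
$O(n^{3/2}\log n+(n\log n)^{2-\varepsilon})$, for a total of $O(n^{2-\delta})$.

To recover a partition of $m$, descend the tree, trying all ways to split the target of a node
between its children and skipping nodes with target zero. This costs $O(m)$ per level. Finally
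sort the nonzero $x_k$.
\end{proof}

Let $\varphi_t(m)$ be the optimal value over $t$-dimensional diagrams with $m$ cells, for the
functions $f_1,\dots,f_t$. By definition $\varphi_1=f_1$ and $\varphi_2=f_1\diamond f_2$. In higher
dimensions the difficulty is that the slices of a diagram must be nested, whereas optimal diagrams
of different sizes need not be. A compression argument removes this difficulty along a convex axis.

\begin{lemma}\label{slice}
If $t\geq2$ and $f_t$ is convex, then $\varphi_t=\varphi_{t-1}\diamond f_t$.
\end{lemma}

\begin{proof}
For $x\in[n]^{t-1}$ let $w(x)=f_1'(x_1)+\cdots+f_{t-1}'(x_{t-1})$. Let $\Lambda$ be a
$t$-dimensional diagram with $m$ cells. Its slices $\Lambda_k=\{x:(x,k)\in\Lambda\}$ are diagrams
whose sizes $\mu_k$ form a partition $\mu\vdash m$. By \eqref{cells}, the value of $\Lambda$ is
$$\sum_k\Bigl(\sum_{x\in\Lambda_k}w(x)+f_t'(k)\mu_k\Bigr)\ \geq\ \varphi_{t-1}(\mu)+f_t(\mu^*)\ .$$

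Conversely, given $\mu\vdash m$, choose for each $k$ an optimal $(t-1)$-dimensional diagram
$\Gamma_k$ with $\mu_k$ cells, and let $K(x)=\{k:x\in\Gamma_k\}$. If $y\leq x$ then
$K(y)\supseteq K(x)$. Hence
\begin{equation}\label{stack}
\Lambda\ =\ \{(x,k)\,:\,1\leq k\leq|K(x)|\}
\end{equation}
is a diagram with $m$ cells. Since $f_t'$ is nondecreasing, its value is
\[\sum_x\sum_{k=1}^{|K(x)|}\bigl(w(x)+f_t'(k)\bigr)\ \leq\
\sum_x\sum_{k\in K(x)}\bigl(w(x)+f_t'(k)\bigr)\ =\ \varphi_{t-1}(\mu)+f_t(\mu^*)\ .\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Permute the axes so that the nonconvex functions come first. Then
$\varphi_t=\varphi_{t-1}\diamond f_t$ for $t=2,\dots,d$. Compute these functions in turn, by Lemma
\ref{plane} for the first statement and by Lemma \ref{fast} for the second. Each $\varphi_t(m)$ is a
sum of at most $dn$ input values, so it is polynomially bounded if the input is.

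To construct an optimal diagram of dimension $t$ and size $m$, find an optimal $\mu\vdash m$ for
$\varphi_{t-1}\diamond f_t$. If $t=2$, return its diagram. Otherwise construct the $\Gamma_k$
recursively and form \eqref{stack} by sorting their cells. The sizes requested in each dimension
sum to $n$, so this takes time $O(n^2)$ in the first case and $O(n\log n)$ in the second.
\end{proof}

Onn also optimizes over two-dimensional diagrams with a prescribed number $k$ of distinct parts.
In Lemma \ref{plane}, this is the number of times that an arc of the first kind is followed by one
of the second kind. Recording this count and the kind of the last arc in each vertex solves that
problem in time $O(kn^2\log n)$.

\section{Proof of Theorem \ref{hard}}

By the {\em oracle} we mean a subroutine for the decision problem of Theorem \ref{hard} in
dimension $d$. Running times below include writing down the queries, so they also bound the values
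of $n$ queried. For a function $w$ and a finite set $I$ we write $w(I)=\sum_{x\in I}w(x)$.

We first show that the single condition $|\Lambda|=n$ can encode several equations of low rank. We
then use these to encode equations with arbitrary coefficients on a grid of dimension $d-1$, and
finally express the clique problem on such grids.

A function on a box $[M_1]\times\cdots\times[M_d]$ has {\em rank $r$ and height $B$} if it is
presented as a sum of $r$ products $u_1(x_1)\cdots u_d(x_d)$ of integer functions with
$|u_t|\leq B$. Here $B$ is a positive integer.

\begin{lemma}\label{digits}
Fix $d,r,J$. Let $w_1,\dots,w_J$ be functions of rank $r$ and height $B$ on a box with sides at
most $M$, and let $b_1,\dots,b_J$ be integers. With the oracle, we can decide in time polynomial in
$M$ and $B$ whether some diagram $I$ in the box satisfies $w_j(I)=b_j$ for all $j$.
\end{lemma}

\begin{proof}
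Split each factor into its positive and negative parts. For each $t$, list the resulting
nonnegative functions of $x_t$ as $u_{t,1},\dots,u_{t,R-1}$, where $R=2rJ+1$, and put $u_{t,0}=1$.
Each $w_j(I)$ is then a known signed sum of the numbers
$$S_\rho(I)\ =\ \sum_{x\in I}\prod_{t=1}^du_{t,\rho_t}(x_t)\ ,\qquad\rho\in\{0,\dots,R-1\}^d\ .$$
These are nonnegative and smaller than $Q=(MB)^d+1$. Define the positive integers
$p_t(i)=\sum_{k=0}^{R-1}u_{t,k}(i)\,Q^{kR^{t-1}}$, and let
$$v(I)\ =\ \sum_{x\in I}\prod_{t=1}^dp_t(x_t)\ =\
\sum_\rho S_\rho(I)\,Q^{\rho_1+\rho_2R+\cdots+\rho_dR^{d-1}}\ .$$
The exponents are distinct, so the $S_\rho(I)$ are the digits of $v(I)$ in base $Q$. Thus $v(I)$
determines all $w_j(I)$, and $v(I)<Q^{R^d}$, which is polynomial in $M$ and $B$. The empty diagram
has $v(I)=0$. It therefore suffices to decide, for each $1\leq n<Q^{R^d}$, whether $n=v(I)$ for
some $I$.

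Let $P_t(i)=p_t(1)+\cdots+p_t(i)$, with $P_t(0)=0$. Put $f_t(k)=0$ if $k=P_t(i)$ for some
$i\in[M_t]$, and $f_t(k)=1$ otherwise. To each $x$ in the box assign the {\em brick} of integer
points in $\prod_t(P_t(x_t-1),P_t(x_t)]$. For any diagram $I$ in the box, the union of its bricks
is a diagram with $v(I)$ cells and value zero. Conversely, in a diagram of value zero every line
parallel to axis $t$ ends at some $P_t(i)$. So the diagram lies in the union of all bricks, and of
two adjacent cells of one brick it contains both or neither. Hence it is a union of bricks, and
their indices form a diagram $I$. The oracle applied to $n,f_1,\dots,f_d$ thus answers our question.
\end{proof}

A set $Y$ of vertices of a digraph is {\em closed} if no arc leaves it. A {\em grid digraph} on
$[m]^D$ is a digraph each of whose arcs joins two points at distance one. Opposite arcs are allowed.

\begin{lemma}\label{grid}
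Fix $d\geq2$ and $J$. Consider a grid digraph on $[m]^{d-1}$, arbitrary functions
$a_1,\dots,a_J:[m]^{d-1}\to\{-B,\dots,B\}$, and integers $b_1,\dots,b_J$. With the oracle, we can
decide in time polynomial in $m$ and $B$ whether some closed set $Y$ satisfies $a_j(Y)=b_j$ for
all $j$.
\end{lemma}

\begin{proof}
Let $D=d-1$, let $h_t=2m^{t-1}$ for $t\in[D]$, and put $X=\prod_{t=1}^D[mh_t]$ and
$c=1+\sum_t mh_t$. Write $|x|=x_1+\cdots+x_D$, and let $e_t$ be the $t$-th unit vector. We impose
$J+3$ equations on a diagram $I\subseteq X\times[c]$ and apply Lemma \ref{digits}.

For a cell $(x,z)$ let $s=|x|+z-c$. The function $w=s(s-1)(2s-1)$ has bounded rank and polynomial
height. It is negative for $s<0$, zero for $s=0,1$, and positive for $s>1$. The first equation sets
$w(I)$ equal to the sum of $w$ over all cells with $s<0$. It says that $I$ contains every cell with
$s<0$ and no cell with $s>1$. Above each $x\in X$ there is one cell with $s=0$ and one with $s=1$;
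let $L(x),U(x)\in\{0,1\}$ indicate their membership in $I$. Such a set $I$ is a diagram exactly when
\begin{equation}\label{slab}
U(x)\leq L(x)\ ,\qquad U(x)\leq L(x-e_t)\ \mbox{ whenever }x_t>1\ .
\end{equation}

Call a function on $X$ {\em simple} if it is a sum of boundedly many products
$u_1(x_1)\cdots u_D(x_D)u(|x|)$ with polynomially bounded integer factors. We may impose any
equation on $\sum_x(\alpha(x)L(x)+\beta(x)U(x))$ with $\alpha,\beta$ simple. To see this, extend
each $u$ by zero, and obtain $\tilde\alpha$ from $\alpha$ and $\tilde\beta$ from $\beta$ by
replacing $|x|$ with $c-z$ and $c+1-z$ respectively. Then $(1-s)\tilde\alpha+s\tilde\beta$ has
bounded rank and polynomial height. Its sum over $I$ is the desired expression plus the known
contribution of the cells with $s<0$.

Divide $X$ into the blocks $X_v=X\cap\prod_t(h_t(v_t-1),h_tv_t]$ for $v\in[m]^D$. Call $x$
{\em inner} if $x_t\not\equiv1\pmod{h_t}$ for all $t$, that is, if every $x-e_t$ lies in the block
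of $x$. The second equation is
\begin{equation}\label{tie}
\sum_{x\ \rm inner}\Bigl(L(x)-U(x)+\sum_{t=1}^D\bigl(L(x-e_t)-U(x)\bigr)\Bigr)\ =\ 0\ .
\end{equation}
Its coefficients are simple, since the inner points form a product set. By \eqref{slab}, it says
that $U(x)=L(x)=L(x-e_t)$ for all inner $x$ and all $t$. In particular $L$ has a constant value
$y_v$ on the inner points of $X_v$. One of these is the point $\xi(v)=(h_1v_1,\dots,h_Dv_D)$.

To a pair of neighbors $u=v-e_t$ and $v$ in $[m]^D$ assign the point
$\eta(u,v)=\eta(v,u)=\xi(u)+e_t$. It lies in $X_v$ and is not inner, but adding $e_t$ to it gives
an inner point of $X_v$. So $L(\eta(u,v))=y_v$, and \eqref{slab} gives
\begin{equation}\label{edge}
U(\eta(u,v))\ \leq\ \min\{y_u,y_v\}\ .
\end{equation}

The points $\xi(v)$ form a product set, and by the choice of the $h_t$ the sums $|\xi(v)|$ are all
distinct. Therefore {\em every} polynomially bounded integer function supported on these points is
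simple. The same holds, for each $t$, for the points $\eta(v-e_t,v)$. So we may impose the
remaining equations
\begin{equation}\label{rest}
\sum_{{\rm arcs}\ u\to v}\bigl(L(\xi(u))-U(\eta(u,v))\bigr)=0\ ,\qquad
\sum_va_j(v)L(\xi(v))=b_j\quad(j\in[J])\ .
\end{equation}
By \eqref{edge}, the first of them forces $y_u=U(\eta(u,v))\leq y_v$ for every arc $u\to v$. Thus
$Y=\{v:y_v=1\}$ is closed, and $a_j(Y)=b_j$ for all $j$.

Conversely, let $y$ be the indicator of such a set $Y$. Put $L=y_v$ on all of $X_v$. Put $U=y_v$ on
the inner points of $X_v$, put $U(\eta(u,v))=\min\{y_u,y_v\}$ for all neighbors $u,v$, and put $U=0$
elsewhere. Then \eqref{slab}, \eqref{tie} and \eqref{rest} hold.
\end{proof}

Now let $G=(V,E)$ be a simple graph and let $2\leq k\leq|V|$. We use the oracle to decide whether
$G$ has a clique of size $k$.

\begin{proof}[Proof of Theorem \ref{hard} for $d=4$]
We lay out on a grid the usual reduction from clique to precedence constrained knapsack, see
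\cite{JN}. Number the vertices and the edges, and let $m=\max\{|V|,|E|\}$. In $[m]^3$, join
consecutive points by arcs in both directions along the line $(i,\cdot,1)$ for each vertex $i$, and
along the line $(\cdot,j,2)$ for each edge $j$. Add the arc $(i,j,2)\to(i,j,1)$ whenever $i$ is an
end of $j$. On these lines, a closed set is the same as a subgraph of $G$. Two equations require it
to contain $k$ of the points $(i,1,1)$, $i\in V$, and $\binom k2$ of the points $(1,j,2)$,
$j\in E$. They can be met exactly when $G$ has a $k$-clique, and Lemma \ref{grid} decides this in
polynomial time.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard} for $d=3$]
Here Lemma \ref{grid} extends to all planar digraphs. Indeed, every planar graph has a drawing,
computable in polynomial time on an integer grid of polynomial size, in which the vertices are
disjoint horizontal segments and the edges are internally disjoint vertical segments, each meeting
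only the segments of its two ends \cite{TT}. Put arcs in both directions along each horizontal
segment, and a directed path along each vertical one. Place the coefficients of each vertex at one
point of its segment, and give all other points coefficient zero. It therefore suffices to
construct a planar digraph and three equations.

We start from Marx's grid tiling formulation of the clique problem \cite{Mar}, see also \cite{CFK}.
Each position $(i,j)\in[k]^2$ is to receive a label $(a,b)\in V^2$. The label is {\em admissible} if
$i=j$ and $a=b$, or if $i\neq j$ and $ab\in E$. Labels at neighboring positions are
{\em compatible} if both are admissible, and they have the same $a$ when the positions have the
same $i$, and the same $b$ when the positions have the same $j$. The labelings in which all
neighbors are compatible are exactly those of the form $(i,j)\mapsto(a_i,a_j)$ with
$\{a_1,\dots,a_k\}$ a $k$-clique. From now on identify the set of labels with $[N]$, where $N=|V|^2$.

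\vskip.2cm\noindent{\em Squares.}
For each position take a copy of the grid graph on $[N]^2$, called a {\em square}. Its
{\em selectors} are the antidiagonal points $(q,N+1-q)$, one for each label $q$. Direct all edges
away from the antidiagonal. Each side $P$ is then a directed path ending at $(1,1)$ or $(N,N)$.
Number its points $1,\dots,N$ starting from that end. The set reachable from selector $q$ is
$$[1,q]\times[1,N+1-q]\ \ \cup\ \ [q,N]\times[N+1-q,N]\ .$$
It contains no other selector. It meets each side $P$ in its first $\ell_P(q)$ points, where
$\ell_P(q)=q$ for the bottom and right sides and $\ell_P(q)=N+1-q$ for the other two. In particular
each $\ell_P$ is injective.

The two horizontal sides are numbered counterclockwise and the two vertical sides clockwise.
Arrange the squares in a $k\times k$ array with gaps between them, rotating those with $i+j$ odd by
a quarter turn. Of any two facing sides, one is now numbered clockwise and the other
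counterclockwise. So the two are numbered in the same direction of the plane.

\vskip.2cm\noindent{\em Links.}
For each pair of facing sides $P,P'$ take another copy of the grid graph on $[N]^2$, called a
{\em link}, with all edges directed towards $(1,1)$. For $p\in[N]$, add an arc from $(p,1)$ to
point $p$ of $P$, and an arc from $(1,p)$ to point $p$ of $P'$. For each compatible pair of labels
$(q,q')$ of the two squares, add a new vertex, a {\em selector} of the link, with a single arc to
its point $(\ell_P(q),\ell_{P'}(q'))$.

Draw the link as a diamond in the gap between $P$ and $P'$, with its corner $(1,1)$ pointing to the
end of the gap where both numberings begin. The arcs to $P$ and $P'$ can then be drawn without
crossings, and the new selectors have degree one. So the digraph is planar.

\vskip.2cm\noindent{\em Equations.}
There are $K=k^2+2k(k-1)$ squares and links. Number them $0,\dots,K-1$, and let $S_g$ be the set of
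selectors of number $g$. For a closed set $Y$ we require
\begin{equation}\label{one}
\sum_g|Y\cap S_g|=K\ ,\qquad\sum_g2^g\,|Y\cap S_g|=2^K-1\ .
\end{equation}
These equations write $2^K-1$ as a sum of $K$ powers of two. Repeatedly merging two equal powers
leads to the binary expansion, which also has $K$ terms, so no two of the powers are equal. Hence
\eqref{one} holds exactly when $Y$ contains one selector from each $S_g$.

Call $(P,g)$ an {\em incidence} if $P$ is a side facing another side, and $g$ is the square
containing $P$ or the link attached to $P$. Each $\sigma\in S_g$ specifies a label $q$ for the
square containing $P$. Write $\ell_P(\sigma)=\ell_P(q)$, and note that the first $\ell_P(\sigma)$
points of $P$ are reachable from $\sigma$. The third equation is
\begin{equation}\label{tight}
\sum_{{\rm incidences}\ (P,g)}\Bigl(|Y\cap P|-\sum_{\sigma\in Y\cap S_g}\ell_P(\sigma)\Bigr)\ =\ 0\ .
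\end{equation}

Suppose that $Y$ is closed and satisfies \eqref{one} and \eqref{tight}. Each inner sum in
\eqref{tight} has just one term, which is at most $|Y\cap P|$ because $Y$ is closed. So equality
holds for every incidence. Since $\ell_P$ is injective, the selector chosen in a link specifies the
same labels as the selectors chosen in its two squares. Thus all neighboring labels are compatible,
and $G$ has a $k$-clique.

Conversely, given a $k$-clique, take the corresponding labeling, choose the matching selector in
every square and link, and let $Y$ be the set reachable from them. Every arc from a point of $Y$ in
a link to a square ends at a point already reachable from the chosen selector of that square. So
$Y$ contains no further selectors and every summand of \eqref{tight} is zero. Hence all three
equations hold.

\vskip.2cm\noindent{\em Running time.}
The digraph has $O(k^2N^2)$ vertices, and the coefficients are $O(2^K+N)$ in absolute value. By
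Lemma \ref{grid}, with the oracle we decide whether $G$ has a $k$-clique in time
$2^{O(k^2)}|V|^{O(1)}$. A polynomial algorithm for the oracle would thus make the W[1]-complete
clique problem fixed-parameter tractable.

Finally, under ETH, $3$-colorability of graphs with $\nu$ vertices cannot be decided in time
$2^{o(\nu)}$ \cite{IPZ}. Given such a graph, split its vertices into $k=\lceil\nu^{1/3}\rceil$ nearly
equal groups. Let $G$ have a vertex for each proper $3$-coloring of each group, and join colorings
of different groups when their union is proper. Then the $k$-cliques of $G$ correspond to the
proper $3$-colorings, and $|V|=2^{O(\nu^{2/3})}$. Our reduction takes time $2^{O(\nu^{2/3})}$, so
each query has $\log n=O(\nu^{2/3})$. If queries could be answered in time
$n^{o(\sqrt{\log n})}=2^{o((\log n)^{3/2})}$, the total time would be $2^{o(\nu)}$.
\end{proof}

We leave two questions open: whether two arbitrary functions can be handled in truly subquadratic
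time, and whether three can be handled in quasi-polynomial time.

\begin{thebibliography}{99}

\bibitem{AV}
Alman, J., Vassilevska Williams, V.:
Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs.
arXiv:2610.06783 (2026)

\bibitem{CFK}
Cygan, M., Fomin, F.V., Kowalik, {\L}., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M.,
Saurabh, S.: Parameterized Algorithms. Springer (2015)

\bibitem{CMWW}
Cygan, M., Mucha, M., W\c{e}grzycki, K., W{\l}odarczyk, M.:
On problems equivalent to $(\min,+)$-convolution.
ACM Transactions on Algorithms 15, Article 14 (2019)

\bibitem{IPZ}
Impagliazzo, R., Paturi, R., Zane, F.:
Which problems have strongly exponential complexity?
Journal of Computer and System Sciences 63:512--530 (2001)

\bibitem{JN}
Johnson, D.S., Niemi, K.A.:
On knapsacks, partitions, and a new dynamic programming technique for trees.
Mathematics of Operations Research 8:1--14 (1983)

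\bibitem{KS}
Kolliopoulos, S.G., Steiner, G.:
Partially ordered knapsack and applications to scheduling.
Discrete Applied Mathematics 155:889--897 (2007)

\bibitem{KO}
Kouteck\'y, M., Onn, S.:
Uniform and monotone line sum optimization.
Discrete Applied Mathematics 298:165--170 (2021)

\bibitem{Mar}
Marx, D.:
On the optimality of planar and geometric approximation schemes.
Proceedings of FOCS, 338--348 (2007)

\bibitem{Onn}
Onn, S.:
Optimization over Young diagrams.
Journal of Algebraic Combinatorics 54:689--692 (2021)

\bibitem{Sta}
Stanley, R.P.:
Enumerative Combinatorics, Volumes 1 and 2. Cambridge University Press (1997, 1999)

\bibitem{TT}
Tamassia, R., Tollis, I.G.:
A unified approach to visibility representations of planar graphs.
Discrete and Computational Geometry 1:321--341 (1986)

\end{thebibliography}

\end{document}
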